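# Backstepping for Coupled ODE-PDE Systems With Bounded Measurable Time-Varying Coefficients via Approximate Assignment of the Target System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping for parabolic equations with general time-varying coefficients has relied on analytic or Gevrey regularity in time. For an exactly prescribed target system, such regularity cannot be dropped in general. This paper shows that the obstruction disappears when the target coefficients are prescribed up to a tolerance. We consider a one-dimensional reaction-diffusion equation with unit diffusivity, coupled to an ODE at a Robin boundary. All coefficients are bounded and measurable, and the Robin coefficient is uniformly continuous. We prove that a uniformly invertible Volterra transformation maps this plant *exactly* into a system of the same form. The ODE feedback gain, the boundary coefficients, and the reaction coefficient can be changed by any bounded uniformly continuous increments, up to an arbitrarily small uniform error. If the input vector of the ODE is not uniformly continuous, the reaction coefficient may carry a further, explicitly bounded error. The transformation needs only an arbitrarily short preview of the coefficients. It yields input-to-state stabilization whenever the ODE has a bounded, uniformly continuous, exponentially stabilizing gain. The proof is nonconstructive and combines a Carleman estimate, a Runge-type theorem for the kernel equations, and a fixed-point argument.

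## 1 Introduction

### 1.1 Literature Review and Research Motivation

Backstepping stabilizes a parabolic equation by a Volterra change of state that turns it into a stable equation of the same type, called the target system [1]. The method was extended to ODEs driven through a diffusion in [2] and to bidirectional coupling in [3]. Because it produces an exact equivalence, the maximum principles and Lyapunov functionals of the target become available for the closed loop.

With time-varying coefficients, the kernel equation contains a time derivative, and each successive approximation consumes one more derivative of the data. Colton [4] solved this equation for coefficients analytic in time. Kannai [5] showed that it may have no solution for a $C^\infty$ coefficient. Control designs accordingly assume analyticity [6] or Gevrey regularity of order at most two [7, 8, 9], and the assumption persists in recent work [10]. It was avoided in [11] for the special structure $c(x,t)=c_1(x)+c_2(t)$, which allows a time-independent kernel.

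The work closest to ours is that of Bi, Zheng, Zhu, and Zhang [12]. They establish input-to-state stability (ISS) under backstepping for an ODE-parabolic system in which both subsystems vary in time. Their coefficients and nominal gain are analytic with uniform bounds, their reaction coefficient is independent of space, and their Robin coefficient is a sufficiently large design parameter. They single out the solvability of the coupled gain-kernel equations as the main obstacle in the design.

On the other hand, a heat equation with a merely bounded potential is null controllable [13], and nonautonomous parabolic equations can be stabilized by Riccati feedback [14]. These results give no equivalence with a target system. They leave open whether backstepping itself needs any regularity in time.

### 1.2 Challenges and Contributions

We treat the target coefficients as unknowns, constrained to lie near the desired ones. Two challenges arise.

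The first is that the kernel problem is ill-posed. Smoothing the plant does not help directly, because the smoothing error is multiplied by a kernel that grows as the smoothing is removed. We prove instead that the boundary data of *exact* solutions of the rough equations are dense.

The second is that the target reaction coefficient both enters the kernel equation and is determined by a derivative of its solution. Density is therefore needed in the uniform norm for this derivative, with bounds uniform over all bounded coefficients. A fixed-point argument then closes the loop on short time windows.

The contributions are as follows.

1. For bounded measurable coefficients and a uniformly continuous Robin coefficient, an exact backstepping transformation exists. Its target can be assigned within the tolerances of Theorem 3.1. To our knowledge, this is new even for a single reaction-diffusion equation with a $C^\infty$ coefficient.
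2. A Runge-type theorem holds for the gain-kernel equations with bounded measurable coefficients (Theorem 3.3).
3. The ISS result of [12] holds for bounded measurable coefficients, a space-dependent reaction term, and any fixed Robin coefficient. The only stabilizability assumption is a bounded uniformly continuous stabilizing gain for the ODE (Theorem 4.1).

The tolerance cannot be set to zero (Proposition 5.1). We obtain neither an algorithm nor an explicit bound for the gains.

Several classical ideas are used. The duality between approximation and unique continuation goes back to Lax [15] and Malgrange [16]. The commutator computation follows Hörmander [17], and anisotropic Carleman estimates were developed by Isakov [18]. Weights that are singular in time come from Fursikov and Imanuvilov [13]. The function spaces in which we apply these ideas are designed to accommodate the rough boundary coupling.

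### 1.3 Organization and Notation

Section 2 formulates the problem. Section 3 constructs the transformation, Section 4 proves ISS, Section 5 shows that a tolerance is necessary, and Section 6 concludes. Four technical proofs are given in the Appendix.

*Notation:* $BUC$ denotes bounded uniformly continuous functions, and $\|\cdot\|_\infty$ is the essential supremum. Let
$$\mathcal H=\mathbb R^N\times L^2(0,1),\qquad V_1=\mathbb R^N\times H^1(0,1),\qquad V=\{(Y,\eta)\in V_1:\eta(1)=0\},$$
so that $V\subset V_1\subset\mathcal H\subset V^*$. For a bounded interval $J$, let $\mathbb S(J)=L^2(J;V_1)\cap H^1(J;V^*)$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Box=\partial_x^2-\partial_y^2$, and $\delta_0$ is the Dirac mass. The symbol $\lesssim$ denotes inequality up to a constant factor. For $J=(t_1,t_2)$, put
$$\theta_J(t)=\Big(\frac{(t_2-t_1)^2}{4(t-t_1)(t_2-t)}\Big)^3 .$$
Then $\theta_J\ge1$, with equality at the midpoint, and $|\theta_J'|\lesssim\theta_J^{4/3}$.

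## 2 Problem Statement

Consider
$$
\begin{aligned}
\dot X&=A(t)X+B(t)u(0,t)+D(t),\\
u_t&=u_{xx}+c(x,t)u+f(x,t),\qquad 0<x<1,\\
u_x(0,t)&=l(t)u(0,t)+C(t)X+d_0(t),\\
u(1,t)&=U(t)+d_1(t).
\end{aligned}\tag{1}
$$
Here $X\in\mathbb R^N$, $U$ is the control, and $D,f,d_0,d_1$ are disturbances. The case $N=0$ of a single PDE is allowed. The coefficients $\Sigma=(A,B,C,l,c)$ are bounded, measurable, and defined for $t\in\mathbb R$. Coefficients given for $t\ge0$ are extended evenly.

For $z=(X,u)\in V_1$ and $\zeta=(Y,\eta)\in V$, define
$$
\begin{aligned}
\langle\mathcal A_\Sigma(t)z,\zeta\rangle&=\int_0^1(u'\eta'-cu\eta)\,dx+(lu(0)+CX)\eta(0)-Y^\top(AX+Bu(0)),\\
\langle\mathfrak d(t),\zeta\rangle&=Y^\top D+\int_0^1f\eta\,dx-d_0\eta(0).
\end{aligned}\tag{2}
$$
A solution of (1) on $J$ is an element $z\in\mathbb S(J)$ with $\dot z+\mathcal A_\Sigma z=\mathfrak d$ and $u(1,t)=U+d_1$ almost everywhere.

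We seek a transformation $\mathcal G(t)(X,u)=(X,w)$ of the form
$$w(x)=u(x)-\Gamma(x,t)X-\int_0^xk(x,y,t)u(y)\,dy,\tag{3}$$
where $\Gamma$ and $k$ are bounded, continuous, and Lipschitz in the space variables uniformly in $t$. Then $\mathcal G-\mathrm{Id}:\mathcal H\to V_1$ and $\mathcal G^*-\mathrm{Id}:\mathcal H\to V$ are uniformly bounded. Hence $\mathcal G$ acts on $V_1$ and, by duality, on $V^*$.

**Definition 2.1.** Such a $\mathcal G$ is a *backstepping transformation from $\Sigma$ to $\tilde\Sigma$* if, for every bounded $J$ and every $z\in\mathbb S(J)$, we have $\mathcal Gz\in\mathbb S(J)$ and
$$\Big(\frac d{dt}+\mathcal A_{\tilde\Sigma}\Big)\mathcal Gz=\mathcal G\Big(\frac d{dt}+\mathcal A_\Sigma\Big)z.\tag{4}$$

The associated control law is
$$U(t)=\Gamma(1,t)X(t)+\int_0^1k(1,y,t)u(y,t)\,dy.\tag{5}$$

## 3 Controller Design

Identity (4) leads to the gain-kernel equations
$$
\begin{aligned}
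k_t&=k_{xx}-k_{yy}+(\tilde c(x,t)-c(y,t))k,\\
k_y(x,0,t)&=g(x,t):=l(t)k(x,0,t)-\Gamma(x,t)B(t),\\
\Gamma_t&=\Gamma_{xx}+\tilde c(x,t)\Gamma-\Gamma A(t)+k(x,0,t)C(t).
\end{aligned}\tag{6}
$$
The target is $\tilde\Sigma=(A+B\tilde K,B,\tilde C,\tilde l,\tilde c)$, where
$$\tilde c=c+2\frac d{dx}k(x,x,t),\quad \tilde l=l-k(0,0,t),\quad \tilde K=\Gamma(0,t),\quad \tilde C=C-\Gamma_x(0,t)+\tilde l\tilde K.\tag{7}$$

The main result is the following.

**Theorem 3.1.** *Let $A,B,C,c$ be bounded and measurable, and let $l\in BUC(\mathbb R)$. Choose*
$$K,H\in BUC(\mathbb R;\mathbb R^{1\times N}),\qquad l_*\in BUC(\mathbb R),\qquad q\in BUC([0,1]\times\mathbb R).$$
*Put $\varepsilon_B=0$ if $KB\in BUC$, and $\varepsilon_B=4\|KB\|_\infty$ otherwise. For all $\varepsilon,\delta>0$, there is a backstepping transformation from $\Sigma$ to a system $(A+B\tilde K,B,\tilde C,\tilde l,\tilde c)$ with*
$$\|\tilde K-K\|_\infty,\ \|\tilde l-l_*\|_\infty,\ \|\tilde C-C-H\|_\infty\le\varepsilon,\qquad\|\tilde c-c-q\|_\infty\le\varepsilon+\varepsilon_B.\tag{8}$$
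*Once bounds for all data and a modulus of continuity for the $BUC$ data are fixed, $\Gamma(\cdot,t)$ and $k(\cdot,\cdot,t)$ can be chosen to depend only on the data on $[t-\delta,t+\delta]$.*

**Corollary 3.2.** *Let $\Sigma$ be as in Theorem 3.1, and let $\lambda,l_*\in\mathbb R$ and $\varepsilon>0$.*

*(i) If $N=0$, there is a target with $\|\tilde c-(c-\lambda)\|_\infty\le\varepsilon$ and $\|\tilde l-l_*\|_\infty\le\varepsilon$.*

*(ii) If $B,C,c,K\in BUC$, there is a target whose coefficients are uniformly within $\varepsilon$ of those of the cascade*
$$\dot X=(A+BK)X+Bw(0,t),\qquad w_t=w_{xx}-\lambda w,\qquad w_x(0,t)=l_*w(0,t).$$

*Proof:* Take $q=-\lambda$ in (i). In (ii), take $q=-c-\lambda$, $H=-C$, and the tolerance $\varepsilon/(1+\|B\|_\infty)$. ∎

**Remark 1.** Only the values of the target coefficients are approximate. Identity (4) is exact, and the target contains no nonlocal remainder.

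### 3.1 Weighted Estimates for the Gain-Kernel Operator

Fix a window $I=(0,T)$. In this subsection and the next, $\tilde c$ is a given measurable function, and $\Sigma$ and $\tilde c$ are bounded by $M$. No continuity of $l$ is assumed. Constants depend on the coefficients only through $M$.

Extend $\tilde c$ by zero to $x\in\mathbb T$. Extend $c$ evenly to $y\in[-1,1]$ and then by zero to $\mathbb T$. We work with pairs $\mathbf k=(k,\Gamma)$ on $\mathbb T^2$, where $k$ is even in $y$ and $\Gamma$ is independent of $y$. All spatial sets and cutoff functions are symmetric in $y$.

For localization purposes, the second component is regarded as sitting on $y=0$. Thus a smooth function $a$ acts by $a\mathbf k=(ak,a(\cdot,0)\Gamma)$, and supports and local equalities of pairs are understood accordingly.

After even reflection, (6) becomes $\mathcal P\mathbf k=0$, where $\mathcal P=\partial_t-\Box-\mathcal Q$ and
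$$\mathcal Q\mathbf k=\Big((\tilde c(x,t)-c(y,t))k+2g\,\delta_0(y),\ \ \tilde c\,\Gamma-\Gamma A+k(x,0,t)C\Big).\tag{9}$$
The operator $\mathcal Q$ commutes with multiplication by smooth functions.

For $j=(m,n)\in\mathbb Z^2$ and $\tau\ge1$, let $\langle m\rangle=(\tau^2+m^2)^{1/2}$, and define $\langle n\rangle$ and $\langle j\rangle=(\tau^2+|j|^2)^{1/2}$ in the same way. A weight $\omega(j)$ is identified with its Fourier multiplier, and $|\mathbf k|_\omega=\|\omega\mathbf k\|_{L^2(\mathbb T^2)}$. We use
$$W=\langle m\rangle^{4/5}\langle n\rangle^{2/5}\langle j\rangle,\qquad Z=\langle m\rangle^{9/5}\langle n\rangle^{7/5}\langle j\rangle^{-2},$$
and write $W_1,Z_1$ when $\tau=1$. These weights satisfy
$$\langle j\rangle Z\le W,\qquad Z\le\langle m\rangle^{7/5}\le W,\qquad Z\le\langle n\rangle^{7/5}\le W.\tag{10}$$

**Lemma 3.1.** *The following bounds hold uniformly in $\tau\ge1$.*

*(i) If $\omega$ is a product of real powers of $\langle m\rangle,\langle n\rangle,\langle j\rangle$, then $\|\omega a\omega^{-1}-a\|_{L^2\to L^2}\lesssim\tau^{-1}\|a\|_{C^\nu}$ for some $\nu=\nu(\omega)$.*

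*(ii) $|\mathcal Q\mathbf k|_Z\lesssim|\mathbf k|_W$.*

*Proof:* (i) For some integer $\nu_0\ge1$,
$$\Big|\frac{\omega(j+j')}{\omega(j)}-1\Big|\le\Big(1+\frac{|j'|}\tau\Big)^{\nu_0}-1\lesssim\frac{(1+|j'|)^{\nu_0}}\tau .$$
Now expand $a$ in a Fourier series.

(ii) Multiplication by a bounded function of $x$ is bounded for the weight $\langle n\rangle^{7/5}$. Multiplication by a bounded function of $y$ is bounded for $\langle m\rangle^{7/5}$. By (10), this handles the terms containing $\tilde c$, $c$, and $A$. Next,
$$\sum_nW^{-2}\lesssim\langle m\rangle^{-17/5},\qquad\sum_nZ^2\le\langle m\rangle^{18/5}\sum_n\langle j\rangle^{-6/5}\lesssim\langle m\rangle^{17/5}.$$
The first bound controls $k(\cdot,0)$ and $\Gamma$, with weight $\langle m\rangle^{17/10}$, by $|\mathbf k|_W$. The second controls $|g\delta_0|_Z$ and $|k(\cdot,0)C|_Z$ by those norms. ∎

The next estimate is proved in Appendix A. It gives both solvability and unique continuation.

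**Lemma 3.2.** *Let $\Omega\subset\mathbb T^2$ be compact. Let $\psi\in C^\infty(\mathbb T^2)$ be even in $y$, with $\psi_x^2-\psi_y^2>0$ on $\Omega$, and let $J\subset I$ be an open interval. There are $\beta,\beta_0,s_0>0$ such that $\phi=e^{\beta\psi}-\beta_0\le-1$ and, for $s\ge s_0$ and $\tau=s\theta_J(t)$,*
$$\int_J\tau\,|e^{\tau\phi}\mathbf r|_{1/Z}^2\,dt\lesssim\int_J|e^{\tau\phi}\mathcal P^*\mathbf r|_{1/W}^2\,dt.\tag{11}$$
*This holds, with a constant independent of $s$, for every pair $\mathbf r\in L^2(J;1/Z_1)$ compactly supported in $\Omega\times J$ with $\mathcal P^*\mathbf r\in L^2(J;1/W_1)$.*

Apply the lemma with $J=I$, $\Omega=\{|x|\le2\}$, and $\psi=x$ near $\Omega$. Fix the resulting $\phi$ and $\tau=s_0\theta_I$, and define Hilbert spaces $\mathcal Y$ and $\mathcal Z$ by
$$\|\mathbf k\|_{\mathcal Y}^2=\int_I|e^{-\tau\phi}\mathbf k|_W^2\,dt,\qquad\|F\|_{\mathcal Z}^2=\int_I|e^{-\tau\phi}F|_Z^2\,dt.$$
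By Lemma 3.1, $\mathcal Q:\mathcal Y\to\mathcal Z$ is bounded. Since $\phi\le-1$, the same lemma gives
$$\|\theta_I^\nu\mathbf k\|_{L^2(I;W_1)}\lesssim\|\mathbf k\|_{\mathcal Y}\quad\text{for every }\nu.\tag{12}$$
On compact subintervals of $I$, the two norms are equivalent to those of $L^2(W_1)$ and $L^2(Z_1)$.

**Lemma 3.3.** *There is a bounded linear map $\mathcal S:\mathcal Z\to\mathcal Y$ with $\mathcal P\mathcal SF=F$ in $\{|x|<2\}\times I$ and*
$$\|\mathcal SF\|_{\mathcal Y}=\sup\{|\langle F,\mathbf r\rangle|:\|\mathcal P^*\mathbf r\|_{\mathcal Y^*}\le1\}.\tag{13}$$
*The supremum is over smooth pairs compactly supported in that set.*

*Proof:* By (11), the map $\mathcal P^*\mathbf r\mapsto\langle F,\mathbf r\rangle$ is a well-defined functional of norm $\lesssim\|F\|_{\mathcal Z}$ on a subspace of $\mathcal Y^*$. Extend it by continuity, and by zero on the orthogonal complement. The resulting element of $\mathcal Y$ is $\mathcal SF$. ∎

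When $B$ or $l$ is discontinuous, $k_y$ has a boundary layer. To separate it, define for $x>0$
$$(\mathcal Jb)(x,t)=\int_0^{\min(t,T-t)}\mathfrak h(x,r)\,b(t+r)\,dr,\qquad\mathfrak h(x,r)=\frac{x\,e^{-x^2/4r}}{\sqrt{4\pi r^3}}.$$
Since $\int_0^\infty\mathfrak h\,dr=1$, we have $\|\mathcal Jb\|_\infty\le\|b\|_\infty$.

Let $C_0$ denote continuous functions that tend uniformly to zero as $t\to0$ and $t\to T$. The operator $\mathcal J$ maps $C_0(I)$ into $C_0([0,1]\times I)$, with $(\mathcal Jb)(0,t)=b(t)$. Let
$$\mathfrak E=C_0([0,1]\times I)\times C_0(I)\times C_0(I)^N\times C_0(I)^N$$
carry the maximum norm. The data that determine the target in (7) are collected in
$$E\mathbf k=\Big(\frac d{dx}k(x,x,t)-\mathcal J[g(0,\cdot)],\ k(0,0,\cdot),\ \Gamma(0,\cdot),\ \Gamma_x(0,\cdot)\Big).\tag{14}$$
Finally, set
$$\Delta=\{|y|\le x\le1\},\qquad\Lambda=\{|y|=x\le1\},\qquad\|F\|_*=\|F\|_{L^2(I;Z_1)}+\|F\|_{L^8(\mathbb T^2\times I)}.$$

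**Lemma 3.4.** *Let $\Xi\subset O\subset\mathbb T^2$, with $\Xi$ compact and $O$ open, and let $J\Subset I$. Suppose that $\mathcal P\mathbf k=F$ in $O\times I$, that $F$ vanishes for $t\notin J$, and that $\|\mathbf k\|_{\mathcal Y}+\|F\|_*\le1$. The following hold uniformly in $\mathbf k$, $F$, and the coefficients.*

*(i) On $\Xi\times I$, the functions $k,k_x,k_y,\Gamma,\Gamma_x$ are $O(1/\theta_I)$. All except $k_y$ are equicontinuous, and $k_y$ is continuous for $y\ne0$.*

*(ii) If $\Lambda\subset\Xi$, then $E\mathbf k$ lies in a fixed compact subset of $\mathfrak E$. Its first component equals $k_x(0,0,t)$ at $x=0$.*

The proof is given in Appendix B.

### 3.2 Approximate Assignment of the Kernel Data

Let $\mathcal N$ be the space of all $\mathbf k\in\mathcal Y$ such that $\mathcal P\mathbf k=0$ in $O\times I$ for some neighborhood $O$ of $\Delta$.

**Theorem 3.3.** *For bounded measurable $\Sigma$ and $\tilde c$, the space $E\mathcal N$ is dense in $\mathfrak E$.*

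*Proof:* Let a vector $\mu=(\mu_1,\mu_2,\mu_3,\mu_4)\in\mathfrak E^*$ of finite measures annihilate $E\mathcal N$. We must show that $\mu=0$.

Call $F\in\mathcal Z$ *admissible* if it has compact support in time and belongs to $L^8$ near $\Lambda$. For such $F$, Lemma 3.4 allows us to define $\mathcal R(F)=\mu(E\mathcal SF)$. This functional has three properties.

- (R1) If $\mathbf k\in\mathcal Y$ and $\mathcal P\mathbf k$ is admissible, then $\mathcal R(\mathcal P\mathbf k)=\mu(E\mathbf k)$. Indeed, $\mathcal S\mathcal P\mathbf k-\mathbf k\in\mathcal N$.
- (R2) If $F$ vanishes near $\Delta$, then $\mathcal R(F)=0$. Indeed, $\mathcal SF\in\mathcal N$.
- (R3) For a fixed time support, $|\mathcal R(F)|\lesssim\|F\|_*$. If $F$ vanishes on a fixed neighborhood of $\Lambda$, then $|\mathcal R(F)|\lesssim\|F\|_{L^2(Z_1)}$. Both bounds follow from Lemmas 3.3 and 3.4.

**Step 1:** *$\mathcal R(F)=0$ if $F$ vanishes near $\Lambda$.*

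Fix $t_0\in I$, an interval $J\Subset I$ centered at $t_0$, and $r\in(0,1)$. Take $\psi=x^2-y^2$ near $\Delta$. Choose $\chi_1(x,y)$ vanishing near $\Lambda$ and equal to one near $\Delta\cap\{\psi\ge r\}$. On $\Omega=\Delta\cap\operatorname{supp}\chi_1$ we have $\psi_x^2-\psi_y^2=4\psi>0$.

In this step, $\phi$ denotes the weight that Lemma 3.2 provides for these data. Choose $\chi_2\in C_c^\infty(J)$ equal to one near $\{\theta_J\le\max|\phi|\}$, and put $\chi=\chi_1\chi_2$.

By (R2) and (R3), the functional $F\mapsto\mathcal R(\chi F)$ is represented by some $\mathbf r\in L^2(1/Z_1)$, compactly supported in $\Omega\times J$. For smooth $\mathbf k$, (R1) gives $\mathcal R(\mathcal P(\chi\mathbf k))=0$. Therefore
$$\langle\mathbf r,\mathcal P\mathbf k\rangle=-\mathcal R\big([\partial_t-\Box,\chi]\mathbf k\big).$$
The commutator has order one in space and vanishes near $\Lambda$. By (10) and (R3), $\mathcal P^*\mathbf r\in L^2(1/W_1)$. Its support lies in $(\Delta\times J)\cap\operatorname{supp}\nabla_{x,y,t}\chi$.

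Let $\phi_r=e^{\beta r}-\beta_0$. On that support, either $\psi<r$ or $\theta_J>\max|\phi|$. In both cases $\theta_J\phi<\phi_r$.

Let $\chi_3$ be a cutoff supported in $\{\theta_J\phi>\phi_r+\epsilon\}$, where $\epsilon>0$. On the time support of $\mathbf r$, the weights with parameters $s\theta_J$ and $1$ are comparable up to powers of $s$. Hence (11) and Lemma 3.1(i) give, for some $\nu$,
$$\|\chi_3\mathbf r\|_{L^2(1/Z_1)}\lesssim s^\nu e^{-s\epsilon}\to0\qquad(s\to\infty).$$
Thus $\mathbf r$ vanishes near $(\Delta\cap\{\psi>r\})\times\{t_0\}$, where $\chi=1$. Since $r$ and $t_0$ are arbitrary, (R2) and a partition of unity prove the claim.

**Step 2:** *$\mu_1$ is concentrated on $x=0$.*

Identify $f\in C_c^\infty((0,2)^2\times I)$ with the pair formed by its even extension and a zero second component. Let $e$ be a bounded measurable function of $(x,t)$ or of $(y,t)$.

Suppose first that $f$ vanishes on $x=y$. Put $f_r=f\chi((x-y)/r)$, where now $\chi\in C_c^\infty(\mathbb R)$ equals one near zero. Uniformly in $t$, the $L^2$ norm of $f_r$ is $O(r^{3/2})$ and its $H^2$ norm is $O(r^{-1/2})$. Its $H^{7/5}$ norm is therefore $O(r^{1/10})$, and (10) gives $\|ef_r\|_*\to0$. By Step 1 and (R3),
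$$\mathcal R(ef)=\lim_{r\to0}\mathcal R(ef_r)=0.$$

Now let $f$ be arbitrary, and take $\mathbf k=(x-y)f$. Then $E\mathbf k=0$. Moreover, $\mathcal P\mathbf k$ equals $-2(f_x+f_y)$ plus terms of the kind just treated. By (R1), $\mathcal R(f_x+f_y)=0$.

Every test function $f$ agrees near $\Lambda$ with $\hat f_x+\hat f_y$ for another test function $\hat f$. To obtain $\hat f$, multiply $\int_{-\infty}^0f(x+r,y+r,t)\,dr$ by a cutoff equal to one near $\Lambda$. Hence $\mathcal R(f)=0$ for all test functions $f$. Mollification, (R3), and Step 1 now give
$$\mathcal R(F)=0\quad\text{if $\|F\|_*<\infty$ and $F$ vanishes near $(x,y)=(0,0)$.}\tag{15}$$

Applying (15) to $F=\mathcal Pf$ yields $\int\frac d{dx}f(x,x,t)\,d\mu_1=0$. On $[0,1]\times I$, the integrand can be any smooth function compactly supported in $(0,1]\times I$. This proves the claim, and we regard $\mu_1$ as a measure on $I$.

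**Step 3:** *The remaining measures vanish.*

Fix $t_1\in I$, $v_0\in\mathbb R$, and $\xi\in\mathbb R^{1\times N}$. Let $G_{\mathbb T}$ be the periodic heat kernel, and solve
$$v(y,t)=v_0-2\int_t^{t_1}G_{\mathbb T}(y,t'-t)\big(l(t')v(0,t')-\xi B(t')\big)\,dt'.$$
At $y=0$ this is a weakly singular Volterra equation, so it has a bounded continuous solution. We have
$$v_t+v_{yy}=2(lv(0,t)-\xi B)\delta_0.$$
The Fourier coefficients of $v$ are $O((1+n^2)^{-1})$, so $v\in L^\infty(0,t_1;H^{7/5})$.

For $\varphi\in C_c^\infty(\mathbb T\times(0,t_1))$, put $\mathbf k=(\varphi(x,t)v(y,t),\varphi(x,t)\xi)\in\mathcal Y$. The Dirac terms in $\mathcal P\mathbf k$ cancel, leaving
$$\mathcal P\mathbf k=\big(e_1(x,t)v+e_2(y,t)\varphi,\ e_3(x,t)\big)$$
with bounded $e_1,e_2,e_3$. Replace $e_1,e_3$ by zero on $|x|<r$, and $e_2$ by zero on $|y|<r$. By (10), the resulting pairs converge to $\mathcal P\mathbf k$ in $\|\cdot\|_*$ as $r\to0$. Thus (15), (R1), and Lemma 3.4(ii) give
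$$\int\varphi_x(0,t)\big(v(0,t)\,d\mu_1+\xi\,d\mu_4\big)+\int\varphi(0,t)\big(v(0,t)\,d\mu_2+\xi\,d\mu_3\big)=0.$$
The traces $\varphi(0,\cdot)$ and $\varphi_x(0,\cdot)$ can be chosen independently, so both measures in parentheses vanish on $(0,t_1)$.

Take $\xi=0$ and $v_0=1$. Then $v(0,t)>0$ whenever $t_1-t$ is smaller than a constant depending only on $M$. As $t_1$ is arbitrary, $\mu_1=\mu_2=0$. Varying $\xi$ then gives $\mu_3=\mu_4=0$. ∎

We next make the approximation uniform in the coefficients.

**Lemma 3.5.** *Let $(\Sigma_i,\tilde c_i)$ be bounded by $M$ and converge weakly-$*$ to $(\Sigma,\tilde c)$. Let $O$ be open, with $\Delta\subset O\subset\{|x|<2\}$.*

*(i) If $\mathbf k_i\rightharpoonup\mathbf k$ in $\mathcal Y$ and $\mathcal P_i\mathbf k_i=0$ in $O\times I$, then $\mathcal P\mathbf k=0$ there and $E_i\mathbf k_i\to E\mathbf k$ in $\mathfrak E$.*

*(ii) Every $\mathbf k\in\mathcal Y$ with $\mathcal P\mathbf k=0$ in $O\times I$ is the limit in $\mathcal Y$ of such a sequence.*

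*Proof:* (i) By Lemma 3.4, $\mathbf k_i\to\mathbf k$ locally uniformly in $O\times I$. Hence (9) and (14) pass to the limit in distributions. The sequence $E_i\mathbf k_i$ is precompact, so it converges in norm.

(ii) Put $\mathbf k_i=\mathbf k+\mathcal S_i(\mathcal Q_i-\mathcal Q)\mathbf k$. Then $\mathcal P_i\mathbf k_i=0$ in $O\times I$. The operators $\mathcal S_i(\mathcal Q_i-\mathcal Q)$ are uniformly bounded on $\mathcal Y$. It therefore suffices to show that they tend to zero on each smooth pair $\mathbf k^0$ supported in some $J\Subset I$.

The pairs $F_i=(\mathcal Q_i-\mathcal Q)\mathbf k^0$ are bounded in $L^\infty(J;Z_1\langle j\rangle^{1/20})$, by the proof of Lemma 3.1(ii). Their high spatial frequencies are thus uniformly small in $\mathcal Z$. Each fixed Fourier coefficient of $F_i$ tends weakly to zero in $L^2(J)$.

By (11), the pairs $\mathbf r$ in (13) are bounded in $L^2(J;1/Z_1)$, uniformly in $i$. Also, $(\partial_t+\Box)\mathbf r$ is bounded in $L^2(J;1/W_1)$. Each fixed Fourier coefficient of these pairs is therefore bounded in $H^1(J)$, and hence precompact in $L^2(J)$. Formula (13) gives $\|\mathcal S_iF_i\|_{\mathcal Y}\to0$. ∎

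**Proposition 3.4.** *Let $\mathfrak K\subset\mathfrak E$ be compact and let $\varepsilon>0$. There are $R>0$ and an open set $O$, with $\Delta\subset O\subset\{|x|<2\}$, such that for all $(\Sigma,\tilde c)$ bounded by $M$ and all $h\in\mathfrak K$, some $\mathbf k$ satisfies*
$$\mathcal P\mathbf k=0\ \text{ in }O\times I,\qquad\|\mathbf k\|_{\mathcal Y}\le R,\qquad\|E\mathbf k-h\|_{\mathfrak E}\le\varepsilon.\tag{16}$$

*Proof:* Otherwise, for each $i$ there are coefficients and $h_i\in\mathfrak K$ for which (16) fails with $R=i$ and with $O$ the $1/i$-neighborhood of $\Delta$. Along a subsequence, the coefficients converge weakly-$*$ and $h_i\to h$. For the limit coefficients, Theorem 3.3 gives $\mathbf k\in\mathcal N$ with $\|E\mathbf k-h\|<\varepsilon$. Lemma 3.5 then provides solutions of (16) for all large $i$, a contradiction. ∎

### 3.3 Derivation of the Target System

We now impose the first relation in (7).

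**Proposition 3.5.** *Let $M_0>0$ and $\varepsilon\in(0,1]$, and let $\mathfrak K\subset\mathfrak E$ be compact and bounded by $M_0$. There are $M$, $R$, and $O$ with the following property. For every $\Sigma$ bounded by $M_0$ and every $h\in\mathfrak K$, there exist $\tilde c$ bounded by $M$ and $\mathbf k$ satisfying (16) such that $\tilde c=c+2\frac d{dx}k(x,x,t)$.*

*Proof:* The last inequality in (16) implies $\|g(0,\cdot)\|_\infty\le2M_0(M_0+1)$. By (14),
$$\Big\|c+2\frac d{dx}k(x,x,t)\Big\|_\infty\le M:=M_0+(2+4M_0)(M_0+1).$$
This bound is independent of $R$. Choose $R$ and $O$ from Proposition 3.4 for this $M$.

Let $\mathfrak B$ be the closed ball of radius $M$ in $L^\infty((0,1)\times I)$, with its compact metrizable weak-$*$ topology. Consider the set-valued map
$$\tilde c\longmapsto\Big\{c+2\frac d{dx}k(x,x,t):\ \mathbf k\text{ satisfies (16) for }(\Sigma,\tilde c)\Big\}\subset\mathfrak B.$$
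Its values are nonempty and convex. Its graph is closed, by weak compactness of balls in $\mathcal Y$ and Lemma 3.5(i).

The Fan-Glicksberg theorem [19] states that a closed-graph map with nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space into itself, has a fixed point. Such a fixed point is the required $\tilde c$. ∎

The next two propositions are proved in Appendices C and D.

**Proposition 3.6.** *If $\mathbf k\in\mathcal N$ and (7) holds, then (3) satisfies (4) on $I$.*

**Proposition 3.7.** *If $\mathcal G$ is a backstepping transformation, then $\mathcal G(t)$ and $\mathcal G(t)^{-1}$ are uniformly bounded on $\mathcal H$, $V_1$, and $V^*$. Moreover, $\mathcal G$ is a bijection of every $\mathbb S(J)$.*

*Proof of Theorem 3.1:* Let $T=\delta/2$, $\chi_1=\sin^2(\pi t/T)$, and $\chi_2=1-\chi_1$. We apply two transformations in succession. The first uses the windows $(iT,(i+1)T)$, $i\in\mathbb Z$, and the second uses their translates by $T/2$. Thus $\chi_\nu$ vanishes at the ends of the windows of stage $\nu$.

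Let $b=KB$ if $KB\in BUC$, and $b=0$ otherwise. Put
$$\hat l=l_*-l,\qquad l^0=l,\qquad l^1=l+\chi_1\hat l,\qquad l^2=l_*.$$
On each window of stage $\nu\in\{1,2\}$, prescribe
$$h=\Big(\tfrac12\chi_\nu q+\mathcal J[\chi_\nu(l^{\nu-1}\hat l+b)],\ \ -\chi_\nu\hat l,\ \ \chi_\nu K,\ \ \chi_\nu(l^\nu K-H)\Big).$$
After translation to $I$, these elements lie in one compact subset of $\mathfrak E$, by the Arzelà-Ascoli theorem.

Apply Proposition 3.5 on each window with a tolerance $\epsilon\le1$. At stage 1, apply it to $\Sigma$. At stage 2, apply it to the target of stage 1, whose coefficients are bounded independently of $\epsilon$.

By Lemma 3.4, the kernels and their spatial derivatives are bounded uniformly over all windows and vanish at the window ends. They therefore join continuously in time. By Proposition 3.6, each stage defines a backstepping transformation $\mathcal G_\nu$ on $\mathbb R$.

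At stage $\nu$, the incoming Robin coefficient is $l^{\nu-1}+O(\epsilon)$. Hence
$$g(0,\cdot)=-\chi_\nu(l^{\nu-1}\hat l+KB)+O(\epsilon).$$
By (7) and (14), the stage changes the ODE gain, the Robin coefficient, the coupling, and the reaction coefficient by
$$\chi_\nu K,\qquad\chi_\nu\hat l,\qquad\chi_\nu H,\qquad\chi_\nu q-2\mathcal J[\chi_\nu(KB-b)],$$
respectively, up to $O(\epsilon)$. The constants in $O(\epsilon)$ depend only on bounds for the data. Adding the two stages and taking $\epsilon$ small gives (8).

The composite $\mathcal G=\mathcal G_2\mathcal G_1$ satisfies (4). It has the form (3), with
$$\Gamma=\Gamma_1+\Gamma_2-\int_0^xk_2(x,r,t)\Gamma_1(r,t)\,dr,\qquad k=k_1+k_2-\int_y^xk_2(x,r,t)k_1(r,y,t)\,dr.$$
Finally, make the choice on each window using only the data on that window. A window of stage 2 meets two windows of stage 1, of total length $\delta$. This proves the last assertion. ∎

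## 4 ISS Assessment of the Closed-Loop System

Let $D$, $d_0$, and $t\mapsto f(\cdot,t)\in L^2(0,1)$ be measurable and locally bounded, and let $d_1\in H^1_{\rm loc}([0,\infty))$.

**Theorem 4.1.** *Let $\Sigma$ be as in Theorem 3.1. Suppose that $K\in BUC$ and $\gamma>0$ are such that $\dot X=(A+BK+\gamma I_N)X$ is uniformly exponentially stable. Then there is a control law (5) for which (1) has a unique solution from every initial state in $\mathcal H$, and*
$$\|(X,u)(t)\|_{\mathcal H}\le\mathcal Me^{-\gamma t}\|(X_0,u_0)\|_{\mathcal H}+\mathcal M\operatorname*{ess\,sup}_{(0,t)}\big(|D|+\|f\|_{L^2}+|d_0|+|d_1|\big)$$
*for all $t>0$, with a constant $\mathcal M$.*

Every uniformly exponentially stabilizing gain $K\in BUC$ satisfies the hypothesis for some $\gamma>0$.

*Proof:* **Step 1:** *Choose the target.* Let $\Phi$ be the transition matrix of $F=A+BK+\gamma I_N$, and set
$$P(t)=\int_t^\infty\Phi(r,t)^\top\Phi(r,t)\,dr.$$
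Then $\dot P+F^\top P+PF=-I_N$ almost everywhere, and $p_1I_N\le P\le p_2I_N$ with $p_1>0$.

Put $a=p_2\|B\|_\infty+\|C\|_\infty+1$. Apply Theorem 3.1 with
$$H=0,\qquad l_*=2a^2+2,\qquad q=-(\gamma+2+\|c\|_\infty+\varepsilon_B),\qquad\varepsilon=\frac1{8a}.$$
This gives $\tilde c\le-\gamma-1$, $\tilde l\ge2a^2+1$, and $|\tilde C|\le\|C\|_\infty+1$.

By (4) and Proposition 3.7, the closed loop is equivalent to
$$
\begin{aligned}
\dot X&=(A+B\tilde K)X+Bw(0,t)+D,& w_t&=w_{xx}+\tilde cw+\tilde f,\\
w_x(0,t)&=\tilde lw(0,t)+\tilde CX+d_0,& w(1,t)&=d_1,
\end{aligned}
$$
where $\tilde f=f-\int_0^xkf\,dy-\Gamma D+k(x,0,t)d_0$.

The form (2) is bounded and measurable, and it is coercive on $V$ after adding a multiple of the inner product of $\mathcal H$. Lions' theorem for such forms [20], applied to $(X,w-d_1)$, gives a unique solution, continuous in $\mathcal H$.

**Step 2:** *Separate the Dirichlet disturbance.* Let $\hat w$ solve the target PDE with zero initial value, with $X$, $\tilde f$, and $d_0$ omitted, and with $\hat w(1,t)=d_1$. Fix $t_1>0$ and let $\bar d=\max_{[0,t_1]}|d_1|$.

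We use truncations as in [12]. Testing with $(\pm\hat w-\bar d)_+$ and using $\tilde c\le0\le\tilde l$ shows that the $L^2$ norms of these functions do not increase. They vanish initially, so $|\hat w|\le\bar d$ on $[0,t_1]$.

**Step 3:** *Estimate the remainder.* Put $v=w-\hat w$ and $\mathcal V=X^\top PX+\|v\|_{L^2}^2$. Since $2p_2\|B\|_\infty\varepsilon\le1/4$, Young's inequality gives
$$
\begin{aligned}
\dot{\mathcal V}+2\gamma\mathcal V&\le-\tfrac34|X|^2+2a|X||v(0,t)|-2\tilde l\,v(0,t)^2-2\|v\|_{L^2}^2\\
&\quad+2p_2|X|\,|B\hat w(0,t)+D|+2|d_0||v(0,t)|+2\|\tilde f\|_{L^2}\|v\|_{L^2}\\
&\le4p_2^2\,|B\hat w(0,t)+D|^2+d_0^2+\|\tilde f\|_{L^2}^2.
\end{aligned}
$$
Gronwall's inequality, Step 2, and Proposition 3.7 complete the proof. ∎

## 5 An Example: Necessity of the Tolerance

The following elementary statement is in the spirit of [5].

**Proposition 5.1.** *Let $N=0$, $l=0$, and $c=c(t)$. Suppose that a backstepping transformation leads to $\tilde l=0$ and a constant $\tilde c$. Then $c$ agrees almost everywhere with a function that is locally of Gevrey class two.*

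*Proof:* The function $u(t)=\exp\int_0^tc$, constant in $x$, satisfies $\dot u+\mathcal A_\Sigma u=0$. By (3) and (4), its image $w$ satisfies
$$w_t=w_{xx}+\tilde cw,\qquad w_x(0,t)=0,\qquad w(0,t)=u(t).$$
The even extension of $e^{-\tilde ct}w$ solves the heat equation for $|x|<1$. Solutions of the heat equation are locally of Gevrey class two in time at interior points. Hence so are $u>0$ and $c=\dot u/u$. ∎

Take a smooth, compactly supported $c(t)$ outside this Gevrey class, and choose $q=-c-\lambda$ and $l_*=0$. Then (8) can be achieved for every $\varepsilon>0$, but not for $\varepsilon=0$.

## 6 Conclusions

For system (1), the need for Gevrey regularity comes from fixing the target exactly. Once a tolerance is allowed, an exact Volterra equivalence exists for bounded measurable coefficients and a uniformly continuous Robin coefficient. It requires only an arbitrarily short preview, and it gives ISS whenever the ODE has a bounded uniformly continuous stabilizing gain. Explicit bounds on the kernels in terms of $\varepsilon$ and $\delta$, and a method for computing them, remain to be found.

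## Appendix

### A. Proof of Lemma 3.2

Write $[a,b]=a_1b_1-a_2b_2$ and $\bar a=(a_1,-a_2)$. Norms and inner products are those of $L^2(\mathbb T^2\times J)$. Note that $|\tau'|\lesssim\tau^{4/3}$.

**Step 1:** *An $L^2$ estimate.* Decompose
$$L=e^{\tau\phi}(\partial_t+\Box)e^{-\tau\phi}=L_++L_--\tau'\phi,$$
where
$$L_+=\Box+\tau^2[\nabla\phi,\nabla\phi],\qquad L_-=\partial_t-2\tau[\nabla\phi,\nabla]-\tau\Box\phi.$$
For real $v\in C_c^\infty(\mathbb T^2\times J)$, integration by parts gives
$$2(L_+v,L_-v)=4\int\Big(\tau\phi''(\overline{\nabla v},\overline{\nabla v})+\tau^3\phi''(\overline{\nabla\phi},\overline{\nabla\phi})v^2\Big)-\int\big(\tau\Box^2\phi+2\tau\tau'[\nabla\phi,\nabla\phi]\big)v^2.$$
Put $\sigma=\tau\beta e^{\beta\psi}$. Then $\tau\nabla\phi=\sigma\nabla\psi$ and $\tau\phi''=\sigma(\beta\nabla\psi\otimes\nabla\psi+\psi'')$. For a constant $\kappa$, it follows that
$$2(L_+v,L_-v)+\kappa(L_+v,\sigma v)=\int\sigma\,\mathfrak q_-(\nabla v)+\int\sigma^3\mathfrak q_+(\nabla\psi)\,v^2+O\Big(\int\tau^{7/3}v^2\Big),$$
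where
$$\mathfrak q_\pm(a)=4\beta[\nabla\psi,a]^2+4\psi''(\bar a,\bar a)\pm\kappa[a,a].$$

Let $\Omega'$ be a compact neighborhood of $\Omega$ on which $[\nabla\psi,\nabla\psi]>0$. There the form $[a,a]$ is negative definite on the line $[\nabla\psi,a]=0$. Choose $\kappa$ large and then $\beta$ large. This makes $\mathfrak q_-$ positive definite and $\mathfrak q_+(\nabla\psi)$ positive on $\Omega'$. Fix $\beta_0$ so that $\phi\le-1$.

Now use
$$\|(L_++L_-)v\|^2\ge\|L_+v\|^2+2(L_+v,L_-v),\qquad\kappa(L_+v,\sigma v)\le\tfrac12\|L_+v\|^2+\tfrac12\kappa^2\|\sigma v\|^2.$$
All error terms, including $\|\tau'\phi v\|^2$, are $O(\int\tau^{8/3}v^2)$ and can be absorbed for large $s$. We obtain
$$\|L_+v\|+\|\tau^{1/2}\langle j\rangle v\|\lesssim\|Lv\|+\|\tau^{1/2}\langle j\rangle(\chi_0v)\|.\tag{17}$$
Here $\chi_0$ is smooth, equals one outside $\Omega'$, and vanishes on a neighborhood $\Omega''$ of $\Omega$.

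**Step 2:** *Shift the norms.* Let $v_0\in C_c^\infty(\Omega''\times J)$, and apply (17) to $v=W^{-1}v_0$. Lemma 3.1(i) and $|\partial_t\log W|\lesssim\tau^{1/3}$ give
$$\|(W^{-1}LW-L)v\|\lesssim\|\langle j\rangle v\|.$$
Let $\omega=\langle j\rangle/W$. Since $\chi_0v_0=0$,
$$\langle j\rangle(\chi_0v)=\big(\langle j\rangle\chi_0\langle j\rangle^{-1}-\omega\chi_0\omega^{-1}\big)\langle j\rangle v,$$
and the operator in parentheses has norm $O(1/\tau)$. Both errors can be absorbed, so
$$\|L_+v\|+\|\tau^{1/2}\langle j\rangle v\|\lesssim\|W^{-1}Lv_0\|.$$

If $|m|\ge|n|$, then
$$\frac WZ=\frac{\langle j\rangle^3}{\langle m\rangle\langle n\rangle}\lesssim\frac{\langle m\rangle^2}{\langle n\rangle}=\langle n\rangle+\frac{m^2-n^2}{\langle n\rangle}.$$
By symmetry, $W/Z\lesssim\langle j\rangle+|m^2-n^2|/\tau$ for all $j$. Also, $\|\tau^{-1/2}\Box v\|\lesssim\|L_+v\|+\|\tau^{3/2}v\|$. Therefore
$$\|\tau^{1/2}Z^{-1}v_0\|\lesssim\|W^{-1}Lv_0\|.\tag{18}$$

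**Step 3:** *Add the coupling.* Apply (18) to the first component of $e^{\tau\phi}\mathbf r$. For the second component, apply it with the function $\psi(x,0)$ on the set $\{x:(x,0)\in\Omega\}\times\mathbb T$. The hypothesis holds there because $\psi_x(x,0)\ne0$, and a common $\beta$ can be used.

This proves (11) for smooth pairs, with $\partial_t+\Box$ in place of $\mathcal P^*$. Mollification extends the estimate to the stated class, since
$$(\partial_t+\Box)\mathbf r=-\mathcal P^*\mathbf r-\mathcal Q^*\mathbf r\in L^2(1/W_1).$$
Finally, Lemma 3.1(ii) and duality give $|e^{\tau\phi}\mathcal Q^*\mathbf r|_{1/W}\lesssim|e^{\tau\phi}\mathbf r|_{1/Z}$. This term is absorbed by the factor $\tau\ge s$. ∎

### B. Proof of Lemma 3.4

Here all Fourier weights have $\tau=1$. Let $\chi\in C_c^\infty(O)$ and $\nu\ge1$, and put
$$\mathbf k^\flat=\theta_I^\nu\chi\mathbf k,\qquad g^\flat=\theta_I^\nu\chi(\cdot,0)g.$$
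Then
$$(\partial_t-\Box)\mathbf k^\flat=G:=\mathcal Q\mathbf k^\flat+\theta_I^\nu\chi F+[\partial_t-\Box,\theta_I^\nu\chi]\mathbf k.$$
By (10), (12), and Lemma 3.1, $G$ is bounded in $L^2(I;Z_1)$. We write $G=G^0+(2g^\flat\delta_0,0)$.

The Fourier coefficients $\mathbf k_j$ of $\mathbf k^\flat$ solve $\dot{\mathbf k}_j+\lambda_j\mathbf k_j=G_j$, where $\lambda_j=m^2-n^2$. By (12), they vanish at both ends of $I$. Consequently,
$$\|G_j\|_{L^2}^2=\|\dot{\mathbf k}_j\|_{L^2}^2+\lambda_j^2\|\mathbf k_j\|_{L^2}^2,\qquad\|\mathbf k_j\|_\infty^2\le2\|\mathbf k_j\|_{L^2}\|G_j\|_{L^2}.\tag{19}$$

Let $\Pi(j)$ be a smooth function of $j/|j|$, even in each variable, and set $\Pi(0)=0$. Choose it to vanish near the directions $|m|=|n|$ and to equal one when $|m|\ge2|n|$ or $|n|\ge2|m|$.

**Step 1:** *The part $(1-\Pi)\mathbf k^\flat$.* The sequence $a_j=Z_1\|G_j\|_{L^2}+W_1\|\mathbf k_j\|_{L^2}$ is bounded in $\ell^2$. On the support of $1-\Pi$, the weight $Z_1$ is comparable to $\langle j\rangle^{6/5}$. By (10) and (19),
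$$\langle j\rangle\|\mathbf k_j\|_\infty\lesssim a_j\,\langle j\rangle^{-7/10}\big(1+\big||m|-|n|\big|\big)^{-1/2}.$$
The factor multiplying $a_j$ belongs to $\ell^2(\mathbb Z^2)$. The Fourier series of this part and of its gradient therefore converge absolutely, with uniformly small tails. Each $\mathbf k_j$ is bounded in $H^1(I)$. So this part and its gradient are bounded and equicontinuous.

**Step 2:** *Integrability of the other part.* We have $\Pi\mathbf k^\flat=\Theta*G$, where
$$\Theta(x,y,t)=\frac1{4\pi^2}\sum_j\Pi(j)\operatorname{sgn}(\lambda_j)\,e^{-\lambda_jt}\,\mathbf 1_{\{\lambda_jt>0\}}\,e^{i(mx+ny)}.$$
Let $\rho=|x|+|y|+|t|^{1/2}$ for $|x|,|y|\le\pi$. On the support of $\Pi$, we have $|\lambda_j|\gtrsim|j|^2$. By summation by parts, a smooth dyadic block $|j|\sim2^i$ contributes $O(2^{i(2+|\alpha|)}(1+2^i\rho)^{-10})$ to $\partial_{x,y}^\alpha\Theta$. Hence
$$|\Theta|\lesssim\rho^{-2},\qquad|\nabla\Theta|\lesssim\rho^{-3}.\tag{20}$$

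Suppose that, for all $\chi$ and $\nu$, the pair $\mathbf k^\flat$ and its gradient are bounded in $L^p$, where $2\le p\le8$. By (12), this holds for $p=2$. The trace inequality then bounds $G^0$ in $L^p(\mathbb T^2\times I)$ and $g^\flat$ in $L^p(\mathbb T\times I)$.

Define $r$ by $1-1/r=1/(5p)$. For $|t|\le T$, (20) gives
$$\nabla\Theta\in L^r(dx\,dy\,dt),\qquad\|\nabla\Theta(\cdot,y,\cdot)\|_{L^r(dx\,dt)}\lesssim|y|^{-3/(5p)},$$
and the same bounds hold for $\Theta$. The last function belongs to $L^{5p/4}(dy)$. Young's inequality therefore improves the exponent from $p$ to $5p/4$. After finitely many steps, we reach $p=8$.

**Step 3:** *Pointwise bounds.* Since $\Theta,\nabla\Theta\in L^{8/7}$, the function $\Theta*G^0$ and its gradient are bounded and equicontinuous.

By (20), the map $y\mapsto\Theta(\cdot,y,\cdot)$ is continuous into $L^{8/7}(dx\,dt)$. A translation by $x'$ in $x$ changes it by $O(|x'|^{1/2})$ in that norm, because $(|x|+|t|^{1/2})^{-5/2}\in L^{8/7}(dx\,dt)$. It follows that $\mathbf k^\flat$ is bounded and equicontinuous. It also follows that $g^\flat$ is bounded and $\frac12$-Hölder in $x$, uniformly in $t$.

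In the integral defining $2\nabla\Theta*(g^\flat\delta_0)$, write
$$g^\flat(x-x',t')=\big(g^\flat(x-x',t')-g^\flat(x,t')\big)+g^\flat(x,t').$$
The first term produces an integrand that is $O(\rho^{-5/2})$. The region $|t-t'|<r$ contributes $O(r^{1/4})$, and the kernel is smooth elsewhere. This term is therefore bounded and equicontinuous.

The second term contributes nothing to the $x$-derivative. For the $y$-derivative, integration in $x'$ gives the kernel $-2\partial_yG_{\mathbb T}(y,t'-t)\mathbf 1_{\{t'>t\}}$. For $t'>t$, it differs from $\mathfrak h(y,t'-t)$ by a smooth bounded function that is odd in $y$. Thus, for $0<y\le\pi$,
$$k^\flat_y(x,y,t)=\int_0^{T-t}\mathfrak h(y,r)\,g^\flat(x,t+r)\,dr+e(x,y,t).\tag{21}$$
Here $e$ is bounded and equicontinuous, and it vanishes at $y=0$ by oddness. Taking $\nu=1$ and $\chi=1$ near $\Xi$ proves (i).

**Step 4:** *The diagonal.* By (21), it remains to consider
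$$\frac1{\theta_I(t)}\int_0^{T-t}\mathfrak h(x,r)\,g^\flat(x,t+r)\,dr-\mathcal J[g(0,\cdot)](x,t).$$
Both terms tend uniformly to zero at the ends of $I$, and both are equicontinuous on compact subsets of $(0,1]\times I$.

Locally uniformly in $t$, their difference is $O(x^{1/2})$. This follows from the Hölder bound on $g^\flat$, the relation $\theta_I(t+r)/\theta_I(t)=1+O(r)$ for small $r$, and $\int_0^Tr\,\mathfrak h(x,r)\,dr\lesssim x$. The difference therefore extends by zero to $x=0$, and the Arzelà-Ascoli theorem proves (ii). ∎

### C. Proof of Proposition 3.6

Fix $z=(X,u)$ and $\zeta=(Y,\eta)$, with $u,\eta\in C^1([0,1])$ and $\eta(1)=0$. Write $k^d(x)=k(x,x,t)$. Single integrals are over $(0,1)$. Define
$$
\begin{aligned}
\mathcal I_1&=-\int\eta'\Gamma_x-\eta(0)\Gamma_x(0,t)+\int\eta\big(\tilde c\,\Gamma-\Gamma A+k(x,0,t)C\big),\\
\mathcal I_2&=\iint_{0<y<x<1}\Big(k_y\eta(x)u'(y)-k_x\eta'(x)u(y)+(\tilde c(x,t)-c(y,t))k\,\eta(x)u(y)\Big)+u(0)\int g\eta.
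\end{aligned}
$$

Let $\chi_r(a)=\min(1,a_+/r)$, and extend $\eta$ by zero for $x>1$. Test the equation for $\Gamma$ with $\eta(x)\chi_r(x)$. Test the equation for $k$ with $\eta(x)u(|y|)\chi_r(x-|y|)$. Lemma 3.4 justifies these Lipschitz test functions and the limit $r\to0$. We obtain
$$\frac d{dt}\int\eta\Gamma=\mathcal I_1,\qquad\frac d{dt}\iint_{0<y<x<1}k\,\eta(x)u(y)=\mathcal I_2-\int(k^d)'u\eta.$$

On the other hand,
$$\mathcal G^*\zeta=\Big(Y-\int\Gamma^\top\eta,\ \ \eta(y)-\int_y^1k(x,y,t)\eta(x)\,dx\Big).$$
Relations (7) give
$$(A+B\tilde K)X+Bw(0)=AX+Bu(0),\qquad\tilde lw(0)+\tilde CX=\tilde lu(0)+(C-\Gamma_x(0,t))X.$$
Substitution into (2) yields
$$\langle\mathcal A_\Sigma z,\mathcal G^*\zeta\rangle-\langle\mathcal A_{\tilde\Sigma}\mathcal Gz,\zeta\rangle=\int k^d(u\eta)'+k^d(0)u(0)\eta(0)+\int(\tilde c-c)u\eta-\mathcal I_1X-\mathcal I_2.$$
Since $\tilde c-c=2(k^d)'$, the first three terms sum to $\int(k^d)'u\eta$. The right-hand side therefore equals $\frac d{dt}(\mathcal Gz,\zeta)_{\mathcal H}$.

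This proves (4) for time-independent $z$, and hence for finite sums $\sum a_i(t)z_i$ with smooth $a_i$. Such sums are dense in $\mathbb S(J)$, so (4) holds in general. ∎

### D. Proof of Proposition 3.7

The $i$-th power of the Volterra operator in (3) has norm at most $\|k\|_\infty^i/i!$ on $L^2(0,1)$. Hence $\mathcal G^{-1}$ is uniformly bounded on $\mathcal H$. The identity
$$\mathcal G^{-1}=\mathrm{Id}-(\mathcal G-\mathrm{Id})\mathcal G^{-1}$$
gives the bound on $V_1$. The same identity for $\mathcal G^*$ gives the bound on $V^*$ by duality.

Applying (4) to constant $z$ shows that $t\mapsto\mathcal G(t)$ is Lipschitz as a family of operators $V_1\to V^*$. Let $\tilde z\in\mathbb S(J)$ and $z=\mathcal G^{-1}\tilde z\in L^2(J;V_1)$. Then
$$\mathcal G(t+r)\big(z(t+r)-z(t)\big)=\tilde z(t+r)-\tilde z(t)-\big(\mathcal G(t+r)-\mathcal G(t)\big)z(t).$$
The difference quotients of $z$ are thus bounded in $L^2(V^*)$, and $z\in\mathbb S(J)$. ∎
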